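# Sharp Limits on Phase Detection by Quantum Recurrent Embedding Neural Networks in Disordered Spin Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum recurrent embedding neural network (QRENN) of Jing et al. classifies a Hamiltonian by applying its controlled evolution to a fixed probe state, and it has been proposed for detecting symmetry-protected topological (SPT) phases. We determine the optimal loss of this architecture on finite-range Pauli chains whose couplings are all independent, with smooth, compactly supported, translation-invariant densities. Averaged over samples, such disorder acts on every QRENN like a Gaussian energy shift of the mean Hamiltonian, up to an error $O(n^{-1/2})$ on $n$ qubits. This holds for every entangled probe and for unlimited width, depth and evolution time. Two ensembles with the same mean and total variance therefore have optimal loss $1/2-O(n^{-1/2})$, and we find the exact coefficient of $n^{-1/2}$. Examples include gapped cluster-Ising ensembles in different phases, which a single uncontrolled query separates with error $O(1/n)$ if the chain itself may be measured. For noncommuting chains whose couplings agree in $k\ge2$ moments, we also bound the advantage of repeated nonadaptive runs, each with evolution time at most $n^{1-\varepsilon}$.

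## 1 Introduction

Recognizing phases of matter is a natural task for quantum machine learning, because the data are themselves quantum. Much of the work on it takes ground states as input [4, 5]. A model that only queries time evolution avoids ground-state preparation, although it must still contend with obstacles to training such as barren plateaus [2].

Jing, Huang, Shi, Zhang and Wang [1] introduced such a model, the *quantum recurrent embedding neural network* (QRENN). A small trainable register repeatedly controls the evolution of a large data register, and only the small register is measured. This restriction keeps the simple components of the dynamical Lie algebra small, which is the basis of their trainability analysis. They report perfect test accuracy in detecting the SPT phase of an eight-qubit cluster-Ising chain, and they propose the model for larger many-body systems. Later work gives training guarantees for related signal-processing models [3].

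These results leave open how small the loss can be when training succeeds. The benchmark in [1] has one unknown coupling, which can be read from the energy of a product state. A disordered chain is a harder test, since its phase need not be a function of its average couplings.

In this work, we find the best loss that any QRENN attains on disordered chains. We assume finite-range Pauli terms whose couplings are all independent, with smooth, compactly supported, translation-invariant densities. We prove the following.

1. The disorder-averaged output obeys a central limit theorem with an explicit first correction. The error is $O(n^{-1+\varepsilon})$, uniformly over all probes and all networks (Theorem 2).
2. Two ensembles are separated with vanishing loss if their means differ. If the means agree, the optimal loss tends to that of distinguishing two Gaussians from one sample. If the total variances also agree, the advantage over guessing is an explicit multiple of $n^{-1/2}$, up to $O(n^{-1+\varepsilon})$ (Theorem 4).
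3. For noncommuting chains with $k\ge2$ matching moments, $N$ nonadaptive runs with fresh probes and evolution time at most $n^{1-\varepsilon}$ have advantage $O(N^{k+1}n^{-(k-1)/2+\varepsilon})$ (Theorem 5).

These bounds apply to disordered versions of the model studied in [1], with the two ensembles in different phases (Section 5).

The closest earlier results are central limit theorems for the energy of spin systems. They treat product states [7], states with decaying correlations [8], and the density of states of random chains [9], in the sense of weak convergence or Kolmogorov distance. A bound on QRENN needs more in two respects. The probe is arbitrary, so the estimate must hold in operator norm. A deep network resolves arbitrarily fine spectral structure, so the estimate must also hold in total variation. The usual route to spectral smoothness [11] relies on monotone dependence on the disorder, which traceless couplings lack. The obstruction of Huang et al. [5] to recognizing topological phases concerns linear observables of the ground state, which is a different form of access.

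Our proof combines Lieb–Robinson decompositions [14, 15], Lindeberg replacement, which was applied to random Pauli sums in [10], and small dilations of the disorder, which Chatterjee used for classical fluctuation bounds [12]. The main new step shows that the averaged evolution operator is negligibly small in norm up to times almost linear in $n$.

## 2 Preliminaries

**Quantum recurrent embedding neural networks.** A $T$-slot QRENN acts on an $m$-qubit processing register and an $n$-qubit data register. On the data Hamiltonian $H$ it applies

$$
\mathbf U(H)=(W_{T}\otimes I)\,e^{i\varphi_T|c\rangle\langle c|\otimes H}\cdots(W_1\otimes I)\,e^{i\varphi_1|c\rangle\langle c|\otimes H}\,(W_0\otimes I),
$$

where $|c\rangle$ is the control state. The input is $\rho_m\otimes\rho$, and $\rho$ is called the *probe*. A two-outcome measurement of the processing register returns a label. This is the weighted network of [1], with the embedding used there for SPT detection. We place no restriction on $m$, $T$, the unitaries $W_l$, the weights $\varphi_l$ or the probe. The *evolution time* is $\sum_l|\varphi_l|$.

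**Disordered chains.** Fix Hermitian Pauli strings $P^{(1)},\dots,P^{(\nu)}$ supported in $[-r,r]$. None is proportional to the identity, and no two are translates of each other up to sign. For $a=(j,\alpha)$, let $P_a$ be the translate of $P^{(\alpha)}$ to position $j$ on a ring of $n$ qubits.

**Definition 1 (Disordered chain).** A disordered chain is a random Hamiltonian $H=\sum_a g_aP_a$ whose couplings are independent, where $g_{(j,\alpha)}$ has a density $p_\alpha\in C_c^\infty(\mathbb R)$.

Let $v_a$ and $\kappa_a$ be the variance and third central moment of $g_a$. Put

$$
\bar H=\mathbb E H,\qquad \sigma^2=\sum_a v_a=ns^2,
$$

$$
K=\mathbb E H^3-\bar H^3-3\sigma^2\bar H=\sum_a\big[\kappa_aP_a+v_a(P_a\bar HP_a-\bar H)\big].\tag{1}
$$

The operator $K$ is a sum of $O(n)$ bounded local terms. We write $G_\sigma$ for the centered Gaussian density of variance $\sigma^2$, and $f_\sigma=f*G_\sigma$.

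Matrix norms are operator norms. Constants may depend on the strings, the densities, and fixed parameters such as $\varepsilon$ and $k$. They never depend on $n$, the probe or the network. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.

## 3 Supervised Learning with Disordered Data

### 3.1 The classification task

Consider two disordered chains built from the same strings, with expectations $\mathbb E_0$ and $\mathbb E_1$. A label $y\in\{0,1\}$ is drawn uniformly, and $H$ is drawn from chain $y$. The expected value $\mathcal L$ of the loss in [1] is the probability that one run returns the wrong label. Define the optimal *advantage* by

$$
\inf\mathcal L=\tfrac12(1-\mathrm{Adv}_n),
$$

where the infimum is over all networks and probes. These may depend on both ensembles and on any training set, but not on the test sample.

**Proposition 1.** A QRENN returns the label $1$ with probability $F(H)=\operatorname{Tr}[\rho f(H)]$ for some $f:\mathbb R\to[0,1]$. The function $f$ is a finite sum of exponentials $e^{itE}$ with $|t|$ at most the evolution time. Moreover,

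$$
\mathrm{Adv}_n=\sup_{f:\mathbb R\to[0,1]\ \text{Borel}}\big\|\mathbb E_1f(H)-\mathbb E_0f(H)\big\|.\tag{2}
$$

*Proof.* On the eigenspace of energy $E$, the circuit acts on the processing register alone. Let $f(E)$ be the resulting probability of the label $1$. This gives the first two claims, and also $1-2\mathcal L=\operatorname{Tr}[\rho(\mathbb E_1f(H)-\mathbb E_0f(H))]$.

Conversely, one processing qubit realizes every trigonometric polynomial in $\varphi E$ with values in $[0,1]$ [16, 17]. At fixed $n$ all spectra lie in a bounded interval. For small $\varphi$, these polynomials approximate any Borel $f:\mathbb R\to[0,1]$ in $L^1$ of any finite measure on that interval. Optimizing $\rho$, and replacing $f$ by $1-f$ if necessary, gives (2). ∎

### 3.2 Gaussian structure of the averaged output

**Theorem 2.** For every disordered chain and every $\varepsilon>0$, uniformly over all Borel functions $f:\mathbb R\to[0,1]$,

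$$
\Big\|\,\mathbb E f(H)-f_\sigma(\bar H)-\tfrac16\,K\,f_\sigma'''(\bar H)\Big\|=O(n^{-1+\varepsilon}).
$$

In particular, $\|\mathbb Ef(H)-f_\sigma(\bar H)\|=O(n^{-1/2})$.

Note that $f_\sigma(\bar H)=\mathbb E f(\bar H+\sigma\zeta I)$ for a standard Gaussian $\zeta$. To leading order, then, the network cannot tell the disordered chain from the mean chain with a random zero of energy. It does not even see which terms carry the disorder.

The theorem rests on the following estimate.

**Proposition 3.** Let $H$ be a disordered chain and $0<\varepsilon<1/10$. The following hold uniformly for $n^{-1/2+\varepsilon}\le|t|\le2n^{1-\varepsilon}$.

(a) The norm $\|\mathbb E\,e^{itH}\|$ is negligible.

(b) If some two of the terms $P_a$ anticommute, then $\sup_\rho\mathbb E\,|\operatorname{Tr}\rho\,e^{itH}|^2$ is negligible.

The proofs are in Appendices B and C, and we sketch them here. Multiply all couplings in a window of length $O(t)$ by $1+\tau/t$, where $\tau$ is a small constant. This barely changes their joint law. Near the center of the window, however, it has the effect of running the evolution for an extra time $\tau$. Such a short evolution depends on the central coupling in a way that every state detects, because Pauli operators preserve norms. Averaging over one window therefore contracts $e^{itH}$ by a constant factor, and the contractions from distant windows multiply.

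For Theorem 2 we split $f$ into three frequency ranges. Lindeberg replacement handles frequencies below $n^{-1/2+\varepsilon}$ and produces the expansion. Proposition 3 removes the frequencies up to $n^{1-\varepsilon}$. A dilation of all couplings removes the higher ones, except in a narrow interval around zero energy. A second use of Proposition 3 shows that no probe has much weight in that interval.

## 4 Optimal Loss of QRENN

Let $\bar H_y$, $s_y$ and $K_y$ refer to chain $y$.

**Theorem 4.** For any two disordered chains built from the same strings, the following hold.

(i) If $\bar H_0\ne\bar H_1$, then $\mathrm{Adv}_n=1-O(1/n)$.

(ii) If $\bar H_0=\bar H_1$, then

$$
\mathrm{Adv}_n=d_{\rm TV}\big(\mathcal N(0,s_0^2),\mathcal N(0,s_1^2)\big)+O(n^{-1/2}).
$$

(iii) If $\bar H_0=\bar H_1$ and $s_0=s_1$, then for every $\varepsilon>0$,

$$
\mathrm{Adv}_n=c_*\,\frac{\|\mathbb E_1H^3-\mathbb E_0H^3\|}{\sigma^3}+O(n^{-1+\varepsilon}),\qquad c_*=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}.
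$$

The proof is in Appendix D.1. In case (iii) the numerator is $\|K_1-K_0\|=O(n)$, so the advantage is $O(n^{-1/2})$. The constant $c_*$ is the one that appears in the classical central limit theorem in total variation [13]. An optimal probe is obtained by weakly measuring $\bar H$ on an extremal eigenvector of $K_1-K_0$.

### 4.1 Repeated runs

At test time, [1] estimates $F(H)$ and predicts from the sign of $2F(H)-1$. Theorem 4 limits the margin of this rule. If the rule errs with probability $\theta$, then

$$
\mathbb E\,|2F(H)-1|\le\mathrm{Adv}_n+2\theta,
$$

because the signed margin $(2y-1)(2F-1)$ lies in $[-1,1]$ and has mean at most $\mathrm{Adv}_n$. In case (iii), perfect accuracy thus forces an average margin of $O(n^{-1/2})$.

Under stronger assumptions on the disorder, we can bound the accuracy itself.

**Theorem 5.** Fix $k\ge2$ and $\varepsilon>0$. Suppose that some two terms anticommute, and that each coupling has the same first $k$ moments in both chains. Run $N$ QRENNs, chosen in advance, on the same sample $H$. Each has its own fresh probe, independent of the others, and evolution time at most $n^{1-\varepsilon}$. Then any rule that predicts $y$ from the $N$ outcomes succeeds with probability at most

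$$
\tfrac12+O\big(N^{k+1}\,n^{-(k-1)/2+\varepsilon}\big).
$$

The proof, in Appendix D.2, uses Proposition 3(b).

## 5 Application to SPT Phase Detection

### 5.1 The disordered cluster-Ising chain

Consider

$$
H=\sum_jJ_jA_j+\sum_j\lambda_jB_j,\qquad A_j=-X_{j-1}Z_jX_{j+1},\quad B_j=Y_jY_{j+1}.
$$

The case $J_j=1$, $\lambda_j=\lambda$ is the model of [18] used in [1]. There the product state with all $Y_j=1$ has energy $n\lambda+O(\sqrt n)$, so a QRENN can read off $\lambda$.

We take independent couplings, as in [22]. Let $p$ and $q$ be smooth, compactly supported densities with a common mean $\mu$. Chain $0$ has $J_j\sim p$ and $\lambda_j\sim q$. Chain $1$ has the two densities exchanged.

**Corollary 6.** For these two chains and every $\varepsilon>0$,

$$
\mathrm{Adv}_n=\frac{4c_*}{\pi}\cdot\frac{|\kappa_p-\kappa_q+4\mu(v_p-v_q)|}{(v_p+v_q)^{3/2}}\cdot\frac1{\sqrt n}+O(n^{-1+\varepsilon}).
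$$

The computation is in Appendix E. Here are two choices that put the chains in different phases.

*Gapped samples.* Let $p$ be supported in $\{1\le|x|\le2\}$ and $q$ in $[-\frac12,\frac12]$, with equal means. Switching off the weaker couplings preserves the protecting symmetries, $\prod_jZ_j$ and complex conjugation [19]. It also keeps every quasiparticle energy at least $1$ (Appendix E). Hence every sample of chain $0$ is in the cluster SPT phase, and every sample of chain $1$ is in the Ising-ordered phase. Nevertheless, every QRENN has loss at least $\frac12-O(n^{-1/2})$.

*Arbitrarily weak disorder.* For general independent couplings, the standard criterion [20, 21] assigns the cluster phase when $\mathbb E\log|J|>\mathbb E\log|\lambda|$, and the Ising phase when the inequality is reversed. Let $q$ be supported in $[1-\delta,1+\delta]$ with $0<\delta<1$, and let $k$ be odd. Choose a nonzero smooth $h\ge0$ supported where $q>0$, and put $p=q-c\,h^{(k+1)}$ for small $c>0$. Integration by parts shows that $p$ and $q$ agree in exactly their first $k$ moments, and that

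$$
\int(p-q)\log x\,dx=c\,k!\int h(x)\,x^{-k-1}dx>0.
$$

The two chains are again in different phases, although they are not uniformly gapped. Corollary 6 applies, and for $k\ge3$ so does Theorem 5. For any $\gamma>0$, a large enough $k$ therefore gives a pair on which $n^{1/2-\gamma}$ runs of the kind in Theorem 5 have accuracy $\frac12+o(1)$.

### 5.2 Measuring the data register

Both tasks become easy once the chain itself can be measured.

**Proposition 7.** Suppose the lowest moment in which $p$ and $q$ differ has even order, as in both examples above. Then there is a constant $t>0$ for which the following test has error $O(1/n)$: prepare the product state with all $Y_j=1$, apply $e^{-itH}$ once, and compare the measured value of $\sum_jY_j$ with a threshold.

The proof is in Appendix E.

## 6 Concluding Remarks and Discussion

On the chains of Definition 1, one run of a QRENN detects, to leading order, only the mean Hamiltonian and the total variance. The next term is the operator $K$, which enters at order $n^{-1/2}$. No choice of depth, width, probe or training method improves on this. The finite-size experiments of [1] are consistent with our results, but their success does not extend to general disordered phases. Proposition 7 locates the obstruction in the decision never to measure the data register. Methods based on local measurements, such as [6], are outside the scope of our bounds.

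Several questions remain. The dilation argument needs every coupling to be random with a smooth density, and we have treated only one dimension. When $K_0=K_1$, case (iii) gives only the upper bound $O(n^{-1+\varepsilon})$. We do not claim that the dependence on $N$ in Theorem 5 is optimal, and that theorem does not cover adaptive runs. It would also be useful to find the least access to the data register that removes the obstruction while keeping the network trainable.

# Appendix

## A Notation and Background

Fix $0<\varepsilon<1/10$, and put

$$
b=n^{-1/2+\varepsilon},\qquad\Lambda=n^{1-\varepsilon}.
$$

All densities are supported in $[-g_{\max},g_{\max}]$. We use the convention $\hat f(t)=\int f(E)e^{-itE}dE$. Let $\chi$ be smooth, real and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $\omega_\beta$ by $\hat\omega_\beta(t)=\chi(t/\beta)$. It is a real, even Schwartz function with integral $1$ and vanishing higher moments, and its $L^1$ norm does not depend on $\beta$.

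Call $H=\sum_ag_aV_a$ *admissible* if it acts on a ring of finite-dimensional sites, has at most $\nu$ terms per position, and satisfies $|g_a|\le g_{\max}$. Each $V_a$ must be Hermitian, of norm at most $2$, and supported within distance $r$ of its position.

We use the Lieb–Robinson bound in the following form [14, 15]. Let $O$ be supported on a set $X$. Let $H'$ be obtained from an admissible $H$ by deleting some terms positioned at distance at least $\ell$ from $X$. Then

$$
\|e^{isH}Oe^{-isH}-e^{isH'}Oe^{-isH'}\|\le C|X|\,\|O\|\,e^{v_{\rm LR}|s|-\ell},\tag{S1}
$$

where $C$ and $v_{\rm LR}$ depend only on $r$, $\nu$ and $g_{\max}$.

**Lemma S1 (Dilation).** Let $g$ consist of $M$ of the couplings, and let $\varrho_\eta$ be the joint density of $(1+\eta)g$. For $|\eta|\le\frac12$ and every $k\ge1$,

$$
\|\partial_\eta^k\varrho_\eta\|_{L^1}\le C_kM^{k/2}.
$$

*Proof.* Write $\varrho_\eta=\prod_ap_{a,\eta}$. The scores $\partial_\eta p_{a,\eta}/p_{a,\eta}$ are independent and centered under $\varrho_\eta$. They have bounded variance, because a nonnegative $p\in C_c^2$ satisfies $p'^2\le2\|p''\|_\infty\,p$.

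Expand the derivative by the Leibniz rule, and consider the terms in which exactly $i$ factors are differentiated once. The factors differentiated at least twice, together with their orders, can be chosen in $O(M^{(k-i)/2})$ ways. Each such factor has bounded $L^1$ norm.

For a fixed choice, the sum over the $i$ once-differentiated factors is the $i$th elementary symmetric polynomial in the remaining scores, multiplied by the remaining densities. Its monomials are orthogonal. Its $L^1$ norm is therefore $O(M^{i/2})$ by Cauchy–Schwarz. ∎

**Lemma S2 (Transfer).** Let $h$ be a Schwartz function with $\hat h$ supported in $[-2b,2b]$, and let $A$ be Hermitian. Let $R(t)$ be a smooth matrix function that vanishes to order $j\ge1$ at $0$, and whose derivatives up to order $\max(j,2)$ are $O(1)$ on $[-1,1]$. Then

$$
\Big\|\frac1{2\pi}\int\hat h(t)\,R(t)\,e^{itA}dt\Big\|=O(b^j\|h\|_\infty).
$$

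*Proof.* The function $\chi(t/2b)R(t)$ is supported in $|t|\le4b$. It has norm $O(b^j)$ and second derivative $O(b^{j-2})$. Hence it equals $\int\check R(x)e^{itx}dx$ with $\|\check R(x)\|=O\big(b^{j+1}/(1+b^2x^2)\big)$. The operator in the lemma is $\int\check R(x)\,h(A+x)\,dx$. ∎

## B Decay of the Averaged Evolution

### B.1 Contraction in one window

**Lemma S3.** There are constants $c,C_0>0$ with the following property. Let $H$ be admissible and let $V$ be one of its terms. Let $S$ be the window of radius $\ell_0=\lceil C_0(|t|+1)\rceil$ around the position of $V$. Suppose that the couplings positioned in $S$ are independent with densities among the $p_\alpha$, and that all other couplings are fixed. Then every unit vector $\psi$ with $\|V\psi\|\ge\frac12$ satisfies

$$
\|\mathbb E\,e^{itH}\psi\|\le1-c\min(t^2,1).
$$

*Proof.* Changing the signs of all terms if necessary, assume $t>0$. Put $u(g)=e^{itH(g)}\psi$ and $\bar u=\mathbb Eu$. Since $1-\|\bar u\|^2=\mathbb E\|u-\bar u\|^2$, it suffices to bound this variance from below. Let $x$ be the coupling of $V$, and let $g'$ be $g$ with $x$ replaced by an independent copy $x'$.

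*Step 1: a short evolution detects $x$.* Suppose that $W_x(0)=I$ and

$$
\partial_sW_x=i\big(A(s)+\eta xV\big)W_x\qquad(0\le s\le t),
$$

where $A(s)$ is Hermitian, does not depend on $x$, and satisfies $\|[A(s),V]\|=O(\eta)$. Put $\tau=\eta t$. Differentiating $W_x^\dagger VW_x$ shows that it equals $V+O(\tau)$ throughout. Moreover,

$$
\partial_s(W_x^\dagger W_{x'})=i\eta(x'-x)\,(W_x^\dagger VW_x)\,W_x^\dagger W_{x'}.
$$

Thus $W_x(t)^\dagger W_{x'}(t)=I+i\tau(x'-x)V+O(\tau^2|x'-x|)$. There is therefore a constant $\tau_0\in(0,1]$ such that

$$
\|W_{x'}(t)\psi-W_x(t)\psi\|\ge\tfrac14\tau|x'-x|\qquad\text{for }\tau\le\tau_0.\tag{S2}
$$

If $t\le\tau_0$, take $\eta=1$ and $A=H-xV$. Then (S2) shows that the variance of $u$ over $x$ alone is at least $t^2\operatorname{Var}(x)/16$. This proves the lemma for $t\le\tau_0$.

*Step 2: dilating the window.* Let $t>\tau_0$. Choose $\delta>0$ such that $\Pr(|x-x'|\ge\delta)\ge0.9$ for each of the densities. Put $\eta=\tau/t$, where the constant $\tau\le\tau_0$ is fixed in Step 3. Let $H_S$ be the sum of the terms positioned in $S$, and let $g^\eta$ be $g$ with those couplings multiplied by $1+\eta$. Define

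$$
W(g;s)=e^{-isH}e^{is(H+\eta H_S)}.
$$

Then

$$
\|W(g;t)\psi-\psi\|=\|u(g^\eta)-u(g)\|.\tag{S3}
$$

Also $\partial_sW=i\eta\,(H_S+\Gamma(s))\,W$, where

$$
\Gamma(s)=e^{-isH}H_Se^{isH}-H_S=-i\int_0^se^{-is'H}[H-H_S,H_S]\,e^{is'H}ds'.
$$

The commutator has norm $O(1)$ and is supported on $O(1)$ sites near the two ends of $S$.

Define $\tilde\Gamma(s)$ by deleting, from the two exponentials in the integral, all terms positioned within $\ell_0/2$ of the center of $S$. For large $C_0$, the operator $\tilde\Gamma(s)$ does not depend on $x$ and acts trivially on the support of $V$. By (S1),

$$
\|\Gamma(s)-\tilde\Gamma(s)\|\le Ct\,e^{v_{\rm LR}t-\ell_0/2}\le\delta/16,
$$

once $C_0$ is a large enough constant. This choice of $C_0$ does not depend on $\tau$.

Replacing $\Gamma$ by $\tilde\Gamma$ changes $W(g;t)$ by at most $\tau\delta/16$. The modified evolution has the form of Step 1, with $A(s)=\eta(H_S-xV+\tilde\Gamma(s))$. When $|x-x'|\ge\delta$, inequality (S2) therefore gives

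$$
\|W(g;t)\psi-W(g';t)\psi\|\ge\tau\delta/8.
$$

By (S3) and the triangle inequality, at least one of the four configurations $g$, $g^\eta$, $g'$, $g'^\eta$ then lies in

$$
\mathcal F=\{g:\|u(g)-\bar u\|\ge\tau\delta/32\}.
$$

*Step 3: comparing the laws.* By Lemma S1, the law of $g^\eta$ is within total variation distance $O(\eta\sqrt{\ell_0})$ of the law of $g$. Since $t>\tau_0$, this is $O(\tau)$. Fix $\tau$ so small that $\eta\le\frac12$ and this distance is at most $0.1$.

A union bound gives $4(\Pr(g\in\mathcal F)+0.1)\ge0.9$, so $\Pr(g\in\mathcal F)\ge\frac18$. The variance of $u$ is therefore at least $(\tau\delta/32)^2/8$, which is a positive constant. ∎

### B.2 Proof of Proposition 3

Let $\ell=\lceil C_1(|t|+n^\varepsilon)\rceil$ for a large constant $C_1$. Choose $M=\Omega(n/\ell)$ windows $S_j$ of radius $\ell$, such that the concentric windows $S_j^+$ of radius $2\ell$ are more than $2r$ apart. In the stated range of $t$,

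$$
M\min(t^2,1)=\Omega(n^\varepsilon).\tag{S4}
$$

Condition on all couplings outside the windows $S_j$. Let $H_0$ be the sum of those terms, and put $H_j=H_{j-1}+H_{S_j}$, so that $H_M=H$. Let $D_j$ be the sum of the terms positioned in $S_j^+\setminus S_j$.

The unitary $Z_j(s)=e^{isH_j}e^{-isH_{j-1}}$ satisfies

$$
\partial_sZ_j=iZ_j\,e^{isH_{j-1}}H_{S_j}e^{-isH_{j-1}}.
$$

By (S1), we may replace $H_{j-1}$ by $D_j$ in this generator with negligible error. Hence $Z_j(t)$ is negligibly close to $U_je^{-itD_j}$, where $U_j=e^{it(D_j+H_{S_j})}$. Operators belonging to different $j$ act on disjoint sets of qubits. Multiplying them gives

$$
e^{itH}=UU_*+\text{negligible},\qquad U=\bigotimes_jU_j,\tag{S5}
$$

where the $U_j$ are independent and $U_*$ is a unitary fixed by the conditioning.

**Part (a).** A Pauli string satisfies $\|P_a\psi\|=1$ for every unit vector. Apply Lemma S3 inside $S_j$, after conditioning on the couplings outside the smaller window of that lemma. It gives $\|\mathbb EU_j\|\le1-c\min(t^2,1)$. The claim follows from (S4) and (S5).

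**Part (b).** By convexity and (S5), it suffices to bound $\mathbb E|L|^2$, where $L=\langle\psi'|U|\psi\rangle$ for fixed unit vectors $\psi,\psi'$. We bound it by an operator norm that is multiplicative over windows, in the spirit of [23].

Let $U'$ be an independent copy of $U$. Since $\mathbb E|L|^2\le\|\mathbb E[\bar LU]\psi\|$,

$$
(\mathbb E|L|^2)^2\le\langle\psi,\psi,\psi'|\,\mathbb E[U'^\dagger U\otimes U^\dagger\otimes U']\,|\psi,\psi',\psi\rangle\le\prod_j\|Q_j'Q_j\|,
$$

where

$$
Q_j=\mathbb E[U_j\otimes U_j^\dagger\otimes I],\qquad Q_j'=\mathbb E[U_j^\dagger\otimes I\otimes U_j].
$$

Take a unit vector $\Psi_0$ with $Q_j\Psi_0\ne0$, and put $\Psi=Q_j\Psi_0/\|Q_j\Psi_0\|$. Then $\|Q_j\Psi_0\|=\langle\Psi|Q_j|\Psi_0\rangle\le\|Q_j^\dagger\Psi\|$, and hence

$$
\|Q_j'Q_j\Psi_0\|\le\|Q_j'\Psi\|\,\|Q_j^\dagger\Psi\|.\tag{S6}
$$

Write $P^{[i]}$ for $P$ acting on copy $i$. The operators $Q_j^\dagger$ and $Q_j'$ are averaged evolutions of admissible Hamiltonians, with terms $P_a^{[2]}-P_a^{[1]}$ and $P_a^{[3]}-P_a^{[1]}$ respectively.

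Choose anticommuting terms $P_a$ and $P_c$ near the center of $S_j$. The involutions $P_a^{[1]}P_a^{[2]}$ and $P_c^{[1]}P_c^{[3]}$ anticommute, so one of them has expectation at most $1/\sqrt2$ in $\Psi$. Consequently, one of the vectors

$$
(P_a^{[2]}-P_a^{[1]})\Psi,\qquad(P_c^{[3]}-P_c^{[1]})\Psi
$$

has squared norm at least $2-\sqrt2>\frac14$. By Lemma S3, the corresponding factor in (S6) is at most $1-c\min(t^2,1)$. The other factor is at most $1$. Now (S4) finishes the proof. ∎

## C Proof of Theorem 2

We may assume that $f$ vanishes for $|E|>2\nu g_{\max}n$. This does not change $f(H)$, and it changes $f_\sigma(\bar H)$ and $f_\sigma'''(\bar H)$ negligibly. Decompose $f=h+f_{\rm mid}+f_{\rm hi}$, where

$$
h=f*\omega_b,\qquad f_{\rm mid}=f*(\omega_\Lambda-\omega_b),\qquad f_{\rm hi}=f-f*\omega_\Lambda.
$$

All three functions are real and bounded by an absolute constant.

### C.1 Middle frequencies

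The transform $\hat f_{\rm mid}$ is $O(n)$ and is supported in $b\le|t|\le2\Lambda$. By Proposition 3(a), $\mathbb Ef_{\rm mid}(H)$ is negligible.

### C.2 High frequencies

Put $\Phi(\eta)=\mathbb Ef_{\rm hi}((1+\eta)H)$. This function is bounded. By Lemma S1, $\|\Phi^{(k)}(\eta)\|=O(n^{k/2})$ for $|\eta|\le\frac12$. Its Taylor remainder of order $k$ at $0$ is therefore $O((\sqrt n|\eta|)^k)$ for all real $\eta$.

Let $\beta=n^{1/2+\varepsilon}$. Since the higher moments of $\omega_\beta$ vanish, for every $k$ we have

$$
\mathbb Ef_{\rm hi}(H)=\int\Phi(\eta)\,\omega_\beta(\eta)\,d\eta+O(n^{-k\varepsilon})=\mathbb E\tilde f(H)+O(n^{-k\varepsilon}),
$$

where $\tilde f(E)=\int f_{\rm hi}((1+\eta)E)\,\omega_\beta(\eta)\,d\eta$.

The function $\tilde f$ is real and bounded. For $E\ne0$ it equals $(f_{\rm hi}*\omega_{\beta/|E|})(E)$. Since $\hat f_{\rm hi}$ vanishes on $[-\Lambda,\Lambda]$, we have $\tilde f(E)=0$ whenever

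$$
|E|\ge w:=2\beta/\Lambda=2n^{-1/2+2\varepsilon}.
$$

It follows that

$$
|\tilde f(E)|\le C\Big(\frac{\sin(E/w)}{E/w}\Big)^2=\frac{Cw}2\int_{|t|\le2/w}\Big(1-\frac{w|t|}2\Big)e^{itE}dt.
$$

This inequality passes to the operator order at $H$ and survives averaging. Proposition 3(a) then gives

$$
\|\mathbb E\tilde f(H)\|\le Cw\int_{|t|\le2/w}\|\mathbb Ee^{itH}\|\,dt=O(wb)=O(n^{-1+3\varepsilon}).
$$

### C.3 Low frequencies

Order the terms, and put $\xi_a=g_a-\mathbb Eg_a$. Let $\zeta_a$ be centered Gaussians of variance $v_a$, independent of each other and of the couplings. Define

$$
H^{(a)}=\bar H+\sum_{c\le a}\zeta_cI+\sum_{c>a}\xi_cP_c,\qquad A_a=H^{(a)}-\zeta_aI=H^{(a-1)}-\xi_aP_a.
$$

The first hybrid is $H$. The last is $\bar H$ plus a Gaussian scalar of variance $\sigma^2$.

Condition on $A=A_a$ and drop the index $a$. The unitary $Y(t)=e^{it(A+\xi P)}e^{-itA}$ satisfies

$$
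Y'=i\xi\,Y\,P(t),\qquad P(t)=e^{itA}Pe^{-itA}.
$$

By locality, nested commutators of $A$ with $P$ of any fixed order are $O(1)$. Hence so are the derivatives of $Y$. Since $P^2=I$,

$$
P(s_1)P(s_2)=I+i(s_2-s_1)(PAP-A)+O(s_1^2+s_2^2).
$$

Averaging the Dyson series over $\xi$ gives

$$
\mathbb E_\xi Y(t)=e^{-vt^2/2}I+\frac{(it)^3}6\big[\kappa P+v(PAP-A)\big]+R(t),
$$

where $R$ satisfies the hypotheses of Lemma S2 with $j=4$. So for any Schwartz function $u$ with $\hat u$ supported in $[-2b,2b]$,

$$
\mathbb Eu(H^{(a-1)})-\mathbb Eu(H^{(a)})=\tfrac16\,\mathbb E\Big[\big(\kappa_aP_a+v_a(P_aA_aP_a-A_a)\big)u'''(A_a)\Big]+O(b^4\|u\|_\infty).\tag{S7}
$$

Bernstein's inequality gives $\|u^{(j)}\|_\infty=O(b^j\|u\|_\infty)$. In particular, the right side of (S7) is $O(b^3\|u\|_\infty)$. Apply this bound with $u=h'''$ and sum over the remaining hybrids. Together with $\mathbb Eh'''(A_a)=\mathbb Eh'''(H^{(a)})+O(b^4)$, it yields

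$$
\mathbb Eh'''(A_a)=h_\sigma'''(\bar H)+O(b^4+nb^6).\tag{S8}
$$

The operator $P_aA_aP_a-A_a$ differs from $P_a\bar HP_a-\bar H$ by $O(1)$ terms of the form $-2\xi_cP_c$. For each of them, Lemma S2 with $R=Y-I$ and $j=1$ gives

$$
\mathbb E[\xi_c\,h'''(A_a)]=\mathbb E\big[\xi_c\big(h'''(A_a)-h'''(A_a-\xi_cP_c)\big)\big]=O(b^4).\tag{S9}
$$

Now sum (S7) over $a$ with $u=h$, and insert (S8), (S9) and (1). The result is

$$
\mathbb Eh(H)=h_\sigma(\bar H)+\tfrac16K\,h_\sigma'''(\bar H)+O(nb^4+n^2b^6).
$$

The error is $O(n^{-1+6\varepsilon})$.

Finally, $\sigma b=\Omega(n^\varepsilon)$, so $G_\sigma*\omega_b-G_\sigma$ and its third derivative have negligible $L^1$ norm. We may therefore replace $h_\sigma$ by $f_\sigma$. Adding the three frequency ranges and renaming $\varepsilon$ proves the expansion. The last assertion of the theorem follows from $\|K\|=O(n)$ and $\|f_\sigma'''\|_\infty=O(\sigma^{-3})$. ∎

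## D Optimal Loss and Repeated Runs

### D.1 Proof of Theorem 4

**Case (i).** Choose a type $\alpha$ whose mean coupling differs between the chains. Let $\mathcal J$ be a set of $\Omega(n)$ positions that are more than $4r$ apart, and take

$$
\rho=2^{-n}\prod_{j\in\mathcal J}(I+P_{(j,\alpha)}).
$$

The chosen strings have expectation $1$, and all other terms have expectation $0$. The mean measured energies of the two chains therefore differ by $\Omega(n)$. Their variances are $O(n)$, because the couplings are independent and $\rho$ is a product over bounded blocks. A threshold function $f$ and Chebyshev's inequality give the claim.

**Case (ii).** For every $E$, the maximum of $|f_{\sigma_1}(E)-f_{\sigma_0}(E)|$ over $0\le f\le1$ is the stated total variation distance. Apply this at the eigenvalues of $\bar H$, and use (2) and Theorem 2.

**Case (iii).** By (1), $K_1-K_0=\mathbb E_1H^3-\mathbb E_0H^3$. By (2) and Theorem 2,

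$$
\mathrm{Adv}_n=\tfrac16\sup_f\|(K_1-K_0)f_\sigma'''(\bar H)\|+O(n^{-1+\varepsilon}).
$$

The extrema of $G_1''$ are at $0$ and $\pm\sqrt3$. Hence

$$
\|f_\sigma'''\|_\infty\le\tfrac12\|G_\sigma'''\|_{L^1}=\frac{G_1(0)+4G_1(\sqrt3)}{\sigma^3}=\frac{6c_*}{\sigma^3}.
$$

This proves the upper bound.

For the lower bound, let $D=\pm(K_1-K_0)$, with the sign chosen so that $D$ has an eigenvector of eigenvalue $\|D\|$. Measure this vector with the Kraus operators $G_w(\bar H-x)^{1/2}$, $x\in\mathbb R$, where now $w=n^{1/4}$.

Averaged over outcomes, the measurement applies $e^{-is\bar H}$ for a time $s\sim\mathcal N(0,1/(4w^2))$. Since $\|[\bar H,[\bar H,D]]\|=O(n)$, the average of $\|D\|-\langle D\rangle$ after the measurement is $O(n/w^2)=O(\sqrt n)$. The average of $\langle(\bar H-x)^4\rangle$ is $3w^4=3n$. Both quantities are nonnegative. By Markov's inequality, some outcome $x$ leaves a unit vector $\psi$ with

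$$
\langle\psi|D|\psi\rangle\ge\|D\|-O(\sqrt n),\qquad\|(\bar H-x)^2\psi\|=O(\sqrt n).
$$

Let $f$ be the indicator of $\{E:G_\sigma'''(x-E)>0\}$. Then $f_\sigma'''$ attains its maximum $6c_*\sigma^{-3}$ at $x$, and its second derivative is $O(\sigma^{-5})$. Thus

$$
\|(f_\sigma'''(\bar H)-6c_*\sigma^{-3})\psi\|=O(\sigma^{-5}\sqrt n)=O(n^{-2}).
$$

It follows that $\frac16|\langle\psi|Df_\sigma'''(\bar H)|\psi\rangle|\ge c_*\|D\|\sigma^{-3}-O(1/n)$. ∎

### D.2 Proof of Theorem 5

We may assume that $N\le\sqrt n$ and $\varepsilon<1/10$. Use the notation of Appendix A with $\varepsilon/(k+1)$ in place of $\varepsilon$.

Let $F_i(g)=\operatorname{Tr}[\rho_if_i(H)]$ be the probability that run $i$ returns $1$. Its frequencies are at most $\Lambda$, so $f_i=f_i*\omega_\Lambda$. Truncate and decompose $f_i$ as in Appendix C. The rapid decay of $\omega_\Lambda$ shows that the high-frequency part is negligible on the spectrum of $H$. Proposition 3(b) controls the middle part. Hence, under either chain, $\mathbb E|F_i-\tilde F_i|$ is negligible, where $\tilde F_i=\operatorname{Tr}[\rho_ih_i(H)]$ and $h_i$ is the low-frequency part.

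Apply Lemma S2 with $R(t)=\partial_\xi^jY(t)|_{\xi=0}$, which vanishes to order $j$. It gives

$$
|\partial_{g_a}^j\tilde F_i|=O(b^j)\qquad(1\le j\le k+1),
$$

whenever all couplings lie in $[-g_{\max},g_{\max}]$.

Given $H$, the outcomes are independent. The rule therefore returns $1$ with probability $\Pi(F_1,\dots,F_N)$, where $\Pi$ is multilinear and takes values in $[0,1]$ on the unit cube. On the larger cube $[-1/N,1+1/N]^N$, its partial derivatives of order $j$ are at most $2^j(1+2/N)^N=O(1)$.

Choose a smooth $\vartheta:\mathbb R\to[-1/N,1+1/N]$ that is the identity on $[0,1]$ and satisfies $|\vartheta^{(j)}|=O(N^{j-1})$ for $j\ge1$. Put

$$
\Xi(g)=\Pi\big(\vartheta(\tilde F_1),\dots,\vartheta(\tilde F_N)\big).
$$

Under either chain, $\mathbb E\,\Xi$ is negligibly close to the probability that the rule returns $1$. The chain rule gives $|\partial_{g_a}^j\vartheta(\tilde F_i)|=O(N^{j-1}b^j)$, and then

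$$
|\partial_{g_a}^{k+1}\Xi|=O\big((Nb)^{k+1}\big).
$$

Replace the couplings of chain $0$ by those of chain $1$, one at a time. At each step the Taylor terms through order $k$ cancel, because the moments agree. Therefore

$$
|\mathbb E_1\Xi-\mathbb E_0\Xi|=O\big(n(Nb)^{k+1}\big)=O\big(N^{k+1}n^{-(k-1)/2+\varepsilon}\big).\qquad∎
$$

## E Computations for the Cluster-Ising Chain

**Free-fermion form.** In each sector of $\prod_jZ_j$, the Jordan–Wigner transformation [18, 19] gives $H=i\sum_{j,l}\mathsf M_{jl}\gamma_j'\gamma_l$ in terms of Majorana operators. The matrix $\mathsf M$ is the sum of a cyclic shift by $2$ with weights $\pm J_j$ and a cyclic shift by $-1$ with weights $\pm\lambda_j$. The quasiparticle energies are twice its singular values.

If one family of weights has modulus at least $1$ and the other at most $\frac12$, every singular value is at least $\frac12$. This remains true while the weaker family is switched off, which proves the gap claimed in Section 5.1.

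**Proof of Corollary 6.** Each $A_j$ anticommutes with exactly two terms, $B_{j-2}$ and $B_{j+1}$. Likewise, each $B_j$ anticommutes with exactly two of the $A_l$. For chain $0$, equation (1) becomes

$$
K_0=(\kappa_p-4\mu v_q)\sum_jA_j+(\kappa_q-4\mu v_p)\sum_jB_j.
$$

Exchanging $p$ and $q$ gives $K_1$, so

$$
K_0-K_1=\big[\kappa_p-\kappa_q+4\mu(v_p-v_q)\big]\sum_j(A_j-B_j).
$$

Up to $O(1)$ boundary terms, the last sum is a translation-invariant quadratic Hamiltonian with singular values $|1\pm e^{6\pi il/n}|$, $0\le l<n$. The norm of that Hamiltonian is the sum of these values, which is $4n/\pi+O(1)$. The two chains have the same mean, and both have $\sigma^2=n(v_p+v_q)$. Theorem 4(iii) now gives the formula. ∎

**Proof of Proposition 7.** Let $d$ be the lowest order at which the moments of $p$ and $q$ differ, and let $\Delta\ne0$ be the difference. Expand $e^{itH}Y_je^{-itH}$ in $t$. The coefficient of $t^l$ is homogeneous of degree $l$ in the couplings. The averages over the two chains thus agree below order $d$, and at order $d$ only pure powers of a single coupling contribute to their difference.

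The operator $Y_j$ commutes with every $B_l$ and anticommutes with exactly three of the $A_l$. For these three, $\operatorname{ad}_{A_l}^d(Y_j)=2^dY_j$, since $d$ is even. The mean outcomes of $Y_j$ therefore differ by

$$
\frac{3(2it)^d}{d!}\,\Delta+O(t^{d+1}),
$$

uniformly in $n$. For a small fixed $t$, this difference is bounded away from zero.

The probe is a product state and the couplings are independent. By (S1), the covariance of the outcomes at two sites decays exponentially with their distance. The average of the $n$ outcomes therefore has variance $O(1/n)$, and Chebyshev's inequality completes the proof. ∎
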